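# Phylogenetic tree reconstruction is at least as hard as the light bulb problem, on every tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Truszkowski reconstruct phylogenies from short sequences in sub-quadratic time, and their runtime is set by a near-neighbour search. We ask whether that search can be avoided on any tree. We answer with a reduction from the light bulb problem: find one pair with correlation $\rho$ among random binary vectors. Fix any reversible model and any family of $n$-taxon trees whose branch lengths are bounded below. An algorithm that finds even 1% of the splits of these trees from $n^{o(1)}$ sites solves the light bulb problem, for a fixed $\rho<1$, with the same runtime exponent. For two-state characters with mutation probability at least $p$ on each edge, we can take $\rho=1-2p+O(p^2\log(1/p))$. As branch lengths approach the phase transition, reconstructing the balanced tree becomes at least as hard as the light bulb problem for every $\rho>0$. The reduction also applies to pure-birth trees. Thus no near-linear time heuristic can keep a constant fraction of their splits, unless the light bulb problem has a near-linear time algorithm for some $\rho<1$.

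## 1 Introduction

Alignments with very many taxa have made quadratic time too slow for phylogenetics. King, Zhang and Zhou [14] showed that, for short sequences, nearly quadratic time is unavoidable if an algorithm learns only by computing distances. Brown and Truszkowski [5] got past this bound by hashing the sequences themselves. Their algorithm takes $O(n^{1+\gamma(g)}\log^2 n)$ time, where $g$ bounds the branch lengths. The extra factor $n^{\gamma(g)}$ is spent entirely on finding near neighbours.

It is not obvious that this cost belongs to the problem. Sequences on a tree are far from independent: each has relatives at every distance, and below the phase transition they jointly remember the root. An algorithm might use this structure in place of a generic search. It might at least do so on convenient trees, or if it only has to get most of the tree right, as the near-linear time heuristics aim to do.

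Here, we show that none of these concessions removes the search. We compare phylogeny with the *light bulb problem*, the basic average-case form of near-neighbour search. Let $\lambda(\rho)$ be the exponent of that problem at correlation $\rho$. For sequences of length $n^{o(1)}$, we prove the following.

- On every family of trees with branch lengths at least $f$, finding an $n^{-o(1)}$ fraction of the splits needs exponent at least $\lambda(\rho)$. Here $\rho<1$ depends only on $f$ and the model. This holds even if the algorithm is told the unlabelled tree (Theorem 3).
- On the balanced tree with equal branch lengths, the exponent of reconstruction is at least $\lambda(\rho)$ for any given $\rho>0$, once the branch length is close enough to the phase transition (Theorem 4).
- On pure-birth trees, the kind simulated in [5], any fixed positive accuracy needs exponent at least $\lambda(\rho)$ for some $\rho<1$ (Theorem 5).

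The reductions are unconditional. They give super-linear lower bounds under the hypothesis that $\lambda(\rho)>1$ for all $\rho<1$, which is open.

The proof has three ingredients. First, we hide the input vectors in an alignment for a tree that we already know. If the vectors are independent, the alignment follows the model exactly. Second, we arrange that a correlated pair makes two distant lineages *exchangeable*, so that each fits the other's place as well as its own. Third, we watch how the phylogeny algorithm treats those lineages. It must either swap them, or misplace them more often than it should, and both outcomes can be detected.

## 2 Related work

### 2.1 Principled phylogenetic algorithms

Erdős *et al.* [10] showed that polylogarithmically many sites suffice for most trees. For the Cavender-Farris model, Mossel [17] found a phase transition at branch length $g^*=\ln 2/4$. Below it, balanced trees need only $O(\log n)$ sites. Daskalakis, Mossel and Roch [7] extended this to all topologies with discretized branch lengths. Mihaescu, Hill and Rao [16] gave a cubic algorithm, and the sub-quadratic algorithm of [5] is related to theirs.

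The closest earlier lower bound is that of King *et al.* [14]. It is unconditional, but it restricts how the data are read, and the algorithm of [5] is not subject to it. NP-hardness of maximum likelihood [21] concerns arbitrary alignments. We know of no earlier super-linear lower bound, even a conditional one, for unrestricted algorithms on short sequences drawn from the model.

### 2.2 Practical algorithms

FastTree [20] runs in $O(n^{1.5}\log n)$ time and QTree [6] in $O(n\log n)$ time, for a fixed sequence length. Neither has an accuracy guarantee for short sequences, and [5] leaves open how widely they can be trusted. Theorem 5 gives a conditional negative answer for all algorithms as fast as QTree.

### 2.3 Near neighbours and reductions

The light bulb problem is due to L. Valiant [23]. Hashing solves it with exponent $2/(1+\rho)$ [9, 15]. G. Valiant [22] used matrix multiplication to obtain an exponent below 2 that does not depend on $\rho$. This was improved to $2\omega/3$ [13, 2], which is at most $3/2$ by the recent bound $\omega\le 9/4$ [18, 19].

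Agarwal *et al.* [1] related Euclidean spanning trees to bichromatic closest pairs. In that spirit, one could build two phylogenies and let the planted pair be the edge joining them. This would address only exact reconstruction of specially built trees. In our reduction the planted pair is not an edge of the tree, so the tree can be arbitrary.

Mapping a planted problem onto a statistical model is a standard method [3]. Rearranging subtrees is also the idea behind lower bounds on sequence length [17]. Our Definition 1 is a case of non-interactive simulation [12].

## 3 Preliminaries

### 3.1 Phylogenetic trees

A phylogeny $T$ is an unrooted binary tree with $n$ leaves and a length on each edge. A *model* is an irreducible rate matrix $Q$ on a fixed finite set of states, reversible with respect to its stationary distribution $\pi$. An edge of length $\ell$ has transition matrix $P_\ell=e^{\ell Q}$. The quantity
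$$\eta(\ell)=\max_{x,y}\left|\frac{P_\ell(x,y)}{\pi(y)}-1\right|$$
is nonincreasing and decays exponentially in $\ell$. In the Cavender-Farris model the states are $\pm1$. The ends of an edge then have correlation $e^{-2\ell}=1-2p$, where $p$ is the mutation probability.

An alignment consists of $k$ independent sites. A phylogeny algorithm receives its rows under uniformly random taxon names, and returns a tree on those names. It may also be given $Q$ and the unlabelled tree with its edge lengths. Its *accuracy* is the expected fraction of the $n-3$ nontrivial splits of $T$ that appear in its output. This is the measure used in [5].

We will also run the algorithm on inputs that do not follow the model. If it exceeds its time bound or returns no tree, we substitute a fixed tree on the names. We always draw the names ourselves and translate the output back into a tree $\hat T$ on the leaves of $T$. This has the following consequence.

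> **Equivariance.** Permuting the sequences among the leaves of $T$ applies the same permutation to the distribution of $\hat T$.

Arithmetic operations and draws of uniform random numbers have unit cost. Parameters such as $k=k(n)$ are assumed easy to compute.

### 3.2 The light bulb problem

Two vectors in $\{\pm1\}^d$ are *$\rho$-correlated* if each is uniform, and their $d$ coordinate pairs are independent with correlation $\rho$.

**Input**: Vectors $x_1,\dots,x_m,y_1,\dots,y_m\in\{\pm1\}^d$. They are independent and uniform, except that one *planted pair* $(x_{i^*},y_{j^*})$ is $\rho$-correlated.

**Output**: The pair $(i^*,j^*)$.

A *null* instance has no planted pair. Let $\lambda(\rho)$ be the infimum of the exponents $\lambda$ such that, for some $d=m^{o(1)}$, the problem can be solved in $O(m^\lambda)$ time with probability $1-o(1)$. The published bounds cited above give
$$1\le\lambda(\rho)\le\min\{2/(1+\rho),\,3/2\}.$$

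We often turn a block $a$ of $w$ signs into a real number. Read $a$ as an integer $I$ with $0\le I<2^w$, draw a fresh uniform $\xi\in[0,1)$, and set $\mathit{Unif}(a)=(I+\xi)/2^w$. If $a$ is uniform, then $\mathit{Unif}(a)$ is exactly uniform on $[0,1)$.

### 3.3 Skeletons and units

A *unit* $U$ is a rooted tree with edge lengths, whose root has one child. Let $u$ be its number of leaves. A *skeleton* of $T$ is a binary tree $S$ with $N=n/u$ leaves, called *slots*, from which $T$ arises by attaching a unit with $u$ leaves at each slot. Pendant edges of $S$ may have length zero.

A slot is *regular* if the unit attached there is a copy of $U$. We identify a slot with the $u$ leaves of $T$ below it, so every split of $S$ is a split of $T$. The main example has $u=1$. There $U$ is one edge of length $f$, and $S$ is $T$ with each pendant edge shortened by $f$.

**Definition 1.** A unit $U$ is *$\theta$-simulable* if there are an integer $b$ and randomized maps $F,G$ on $\{\pm1\}^b$ with the following property. If $a$ and $c$ are $\theta$-correlated, and the two maps use independent randomness, then $(F(a),G(c))$ is distributed as the root state and the leaf states of one site on $U$.

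### 3.4 Ancestral states

We need one published result about the phase transition, and only in Section 5.2.

**Theorem 1** (Bleher, Ruiz and Zagrebnov [4]). *Consider the Cavender-Farris model on the complete binary tree of height $h$, with all edges of length $g^*$. Let $M$ be the conditional expectation of the root state given the leaf states. Then $\mathbb E|M|\to0$ as $h\to\infty$.*

## 4 The reduction

Fix a model and a unit $U$. Let $0<\alpha\le1$, put $\varepsilon=\alpha/(100k)$, and let $L$ be the least integer with $4\eta(L/2)\le\varepsilon$. Then $L=O(\log(2k/\alpha))$.

Suppose that a possibly random phylogeny $T$, with a skeleton $S$ of $N\ge12$ slots, can be generated in time $t$. Let $\mathcal A$ be a phylogeny algorithm that runs in time $t$. We assume two things.

- **(H1)** In expectation, $\mathcal A$ finds at least $\alpha(N-3)$ nontrivial splits of $S$.
- **(H2)** With probability at least $1-\alpha/200$, at most $\alpha N/200$ slots are irregular, and no internal vertex of $S$ has more than $K$ slots within distance $L$.

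Here $K\ge1$ is a parameter. We solve light bulb instances of any size $m\le10^{-6}\alpha^2N/K$.

The reduction works in independent rounds. A round sends each vector to a slot, generates an alignment, and runs $\mathcal A$. Every round satisfies two invariants.

1. On a null instance, the alignment follows the model on $T$ exactly, whichever slots were chosen.
2. On a planted instance, outside an event of probability $\alpha/8$, exchanging the sequences in the two slots of the planted pair does not change the distribution of the alignment.

### 4.1 Crossing two lineages

We start with a single edge and a single site. From a few coordinates of one vector we want to produce an ancestral sign and a descendant sign. For the planted pair, each descendant should also be a descendant of the other ancestor.

Call $(\rho,\theta)\in(0,1)^2$ *admissible* if there are two randomized procedures, $\mathit{Cross}_X$ and $\mathit{Cross}_Y$, that read a fixed number of signs and satisfy the following.

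- On uniform input, each returns a $\theta$-correlated pair of signs.
- On $\rho$-correlated inputs, their outputs $(a,c)$ and $(a',c')$ are such that $(a,c,a',c')$ and $(a,c',a',c)$ have the same distribution.

**Lemma 1.**

*(a) For every $\theta\in(0,1)$, some pair $(\rho,\theta)$ is admissible. If $\theta=1-2p$ and $p$ is small, we can take $\rho=1-2p+O(p^2\log(1/p))$.*

*(b) For every $\rho\in(0,1)$, some pair $(\rho,\theta)$ is admissible.*

*Proof.* Let $\delta=(1-\sqrt\theta)/2$ and fix a block length $w$. From a block of $w$ signs, produce a sign $z$ that equals $-1$ exactly when $\mathit{Unif}$ of the block is below $\delta$. For a uniform block, $\mathbb Ez=\sqrt\theta$. Let $\zeta=\mathbb E[zz']$, where $z$ and $z'$ come from $\rho$-correlated blocks. We claim that $(\rho,\theta)$ is admissible if
$$\rho\zeta\ge\theta.\tag{1}$$

Both procedures read one sign and two blocks. The procedure $\mathit{Cross}_X$ reads the sign $x_0$, turns its blocks into $z_1,z_2$, and returns
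$$(a,c)=(x_0z_1,\;x_0z_2).$$
The procedure $\mathit{Cross}_Y$ reads the sign $y_0$ and turns its blocks into $z_1',z_2'$. It draws a fresh sign $\chi$ with mean $\theta/(\rho\zeta)$, and returns
$$(a',c')=(\chi y_0z_2',\;\chi y_0z_1').$$
Each output consists of two uniform signs with correlation $(\sqrt\theta)^2=\theta$. On $\rho$-correlated inputs,
$$\mathbb E[ac']=\mathbb E[a'c]=\mathbb E[\chi]\,\rho\,\zeta=\theta .$$

A distribution on four signs is determined by the means of their products. Products of odd degree have mean zero, since negating $x_0$ and $y_0$ negates all four signs. The products $ac$, $ac'$, $a'c$ and $a'c'$ all have mean $\theta$. The products $aa'$, $cc'$ and $aca'c'$ are unchanged when $c$ and $c'$ are exchanged. This proves the claim.

For $w=1$, the conditional mean of $z$ is $\sqrt\theta\pm(1-\sqrt\theta)$, according to the input sign. Hence $\zeta=\theta+\rho(1-\sqrt\theta)^2$. For fixed $\theta$, inequality (1) holds when $\rho$ is close to 1. For fixed $\rho$, it holds when $\theta$ is close to 0.

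Finally, let $\theta=1-2p$ and $\rho\ge\theta$, so that $\delta\le p$. The two blocks differ with probability at most $wp$, independently of the first block. If they agree, then $z\ne z'$ is possible for only one value of the block. Therefore
$$\Pr[z=-1,\;z'=1]\le wp^2+2^{-w},\qquad\text{and so}\qquad \zeta\ge1-4wp^2-2^{2-w}.$$
With $w=\lceil2\log_2(1/p)\rceil$, inequality (1) holds for $\rho=\theta+4(w+1)p^2$. This is below 1 for small $p$. ∎

From now on, assume that $(\rho,\theta)$ is admissible and that $U$ is $\theta$-simulable. The procedure $\mathit{Draw}_X$ runs $\mathit{Cross}_X$ on $b$ disjoint groups of coordinates, obtaining vectors $a$ and $c$. It returns the root state $F(a)$ and the leaf states $G(c)$. The procedure $\mathit{Draw}_Y$ does the same with $\mathit{Cross}_Y$.

On uniform input, each procedure returns an exact sample of one site on $U$. Both apply the same map $G$. So on $\rho$-correlated inputs, the joint distribution of their outputs is unchanged when the two lists of leaf states are exchanged and the root states stay in place.

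### 4.2 Finding room in the tree

The input vectors are independent, while the states at different slots are not. We remove this dependence by conditioning on a sparse set of vertices. Let $R=\lceil800K/\alpha\rceil$. For a set $B$ of internal vertices of $S$, call the components of $S-B$ *regions*.

**Lemma 2.** *In $O(N)$ time we can find a set $B$ of at most $2N/R$ internal vertices such that every region has at most $R$ slots and at most two neighbours in $B$. Let $s$ be a slot at distance more than $L$ from $B$. Given any states on $B$, the conditional distribution $\nu$ of the state at $s$ satisfies $\nu\ge(1-\varepsilon)\pi$.*

*Proof.* Root $S$ at an internal vertex and work upwards. Mark a vertex if more than $R$ slots can be reached downwards from it without meeting a marked vertex. This marks at most $N/R$ vertices, and leaves at most $R$ slots in each component.

Now add the lowest common ancestors of all pairs of marked vertices. The set at most doubles, and it becomes closed under taking lowest common ancestors. A region has at most one neighbour above it. It also has at most one below it, since the lowest common ancestor of two such neighbours would lie inside the region.

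By the Markov property, $\nu$ depends only on the neighbours of the region of $s$. Write $\eta=\eta(L/2)$. With no neighbours, $\nu=\pi$. With one, $\nu$ is a row of $P_\ell$ for some $\ell>L$, so $\nu\ge(1-\eta)\pi$.

With two neighbours, let $v$ be the vertex where the paths from $s$ to them separate. If $v$ is at distance at least $L/2$ from $s$, then $\nu$ is a mixture of rows of $P_\ell$ for some $\ell\ge L/2$. Again $\nu\ge(1-\eta)\pi$.

Otherwise, both neighbours are at distance at least $L/2$ from $v$. The conditional distribution at $v$ is then proportional to $\pi$ times two factors in $[1-\eta,1+\eta]$. It is therefore at least
$$\left(\frac{1-\eta}{1+\eta}\right)^2\pi\ge(1-4\eta)\pi.$$
Since $\pi$ is stationary, this bound passes from $v$ to $s$. ∎

### 4.3 Reading the output tree

We give each slot a split to watch. Choose an edge of $S$ with between $N/3$ and $2N/3$ slots on each side; every binary tree has one. Root the two sides at the ends of this edge, and order the slots of each side from left to right. Call all slots *open* except the last one on each side. Each side has at least $N/4$ open slots.

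For an open slot $s$, let $A(s)$ be the set of leaves of $T$ below the lowest common ancestor of $s$ and the next slot. Every internal vertex of $S$ is this ancestor for exactly one $s$. So every nontrivial split of $S$ is given by some $A(s)$. We say that a set is a split of a tree if some edge separates it from its complement.

In each round, one side is called the $X$-side and the other the $Y$-side.

**Lemma 3.** *Given $\hat T$, we can do the following in $O(n\log n)$ total time for all open slots $s$ on the $X$-side. We decide whether $A(s)$ is a split of $\hat T$. We also name at most one slot, and this slot is $s'$ whenever $s'$ is open on the $Y$-side and $(A(s)\setminus s)\cup s'$ is a split of $\hat T$.*

*Proof.* We use the interval method of Day [8]. Number the leaves of $T$ from left to right, with the $X$-side first. Each $A(s)$ is then an interval. Root $\hat T$ at a leaf of the last slot of the $Y$-side. The sets in question avoid this leaf, so each is a split exactly when it is a clade. For every clade of $\hat T$, record its size and its smallest and largest leaf.

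Take a leaf in the slot after $s$. Both sets contain this leaf, and both have size $|A(s)|$. The clades containing the leaf are nested, so at most one has that size. We find it in $O(\log n)$ time using jump pointers. It equals $A(s)$ exactly when its smallest and largest leaves are those of $A(s)$. If it equals $(A(s)\setminus s)\cup s'$, then its largest leaf lies in $s'$. So we name the slot of its largest leaf. ∎

### 4.4 One round

Each site of each round has its own group of $O(1)$ coordinate positions, shared by all the vectors. Different calls to a procedure use independent randomness.

**Algorithm 1** $\mathit{Round}$

1. Generate $T$ and $S$, and choose the $X$-side by a fair coin. Send each $x_i$ to a uniform open slot $s_i$ on the $X$-side. Send each $y_j$ to a uniform open slot $s'_j$ on the $Y$-side. All choices are independent.
2. Compute $B$. Call a vector *embedded* if its slot is regular, is at distance more than $L$ from $B$, and lies in a region that received no other vector.
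3. For each of the $k$ sites:
   - (a) Draw the states on $B$ from the model.
   - (b) For each embedded vector, toss a coin. With probability $1-\varepsilon$, set the state of its slot and the leaves below it by applying $\mathit{Draw}_X$ or $\mathit{Draw}_Y$ to its coordinates. Otherwise, draw the state of the slot from $(\nu-(1-\varepsilon)\pi)/\varepsilon$, and draw the leaves below it from the model.
   - (c) Draw all other leaves from the model, conditioned on the states of $B$ and of the slots of the embedded vectors.
4. Run $\mathcal A$ to obtain $\hat T$.
5. For each $i$, let $x_i$ *score* if $A(s_i)$ is a split of $\hat T$. If some $y_j$ is embedded in the slot that Lemma 3 names for $s_i$, *propose* the pair $(i,j)$.

**Lemma 4.** *On a null instance, invariant 1 holds, and each $x_i$ scores with probability at least $\alpha/2$.*

*Proof.* Condition on steps 1 and 2, and consider one site. In the model, slots in different regions are independent given the states on $B$, with the distributions $\nu$ of Lemma 2.

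The algorithm also produces independent states at these slots, because the vectors are independent. Each has distribution
$$(1-\varepsilon)\pi+\bigl(\nu-(1-\varepsilon)\pi\bigr)=\nu .$$
For either outcome of the coin, the leaves below a slot follow the model given the state of the slot. By the Markov property, step 3(c) completes an exact sample. Different sites use different coordinates, so they are independent.

It follows that, given $T$ and $S$, the output $\hat T$ is independent of the slots chosen. Each open slot equals $s_i$ with probability at least $\frac12\cdot\frac{3}{2N}$. By (H1), $x_i$ scores with probability at least $\frac3{4N}\,\alpha(N-3)\ge\alpha/2$. ∎

**Lemma 5.** *On a planted instance, invariant 2 holds, and*
$$\Pr[x_{i^*}\text{ scores}]\le\Pr[(i^*,j^*)\text{ is proposed}]+\alpha/8.$$

*Proof.* Call the round *good* if both planted vectors are embedded, and all $2k$ of their coins select the $\mathit{Draw}$ procedures. Suppose that $T$ has the properties in (H2). Each planted vector is sent to a uniform slot from a set of at least $N/4$. It can spoil the round in four ways.

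- Its slot is irregular. This has probability at most $\alpha/50$.
- Its slot is within distance $L$ of $B$. This has probability at most $4|B|K/N\le8K/R\le\alpha/100$.
- Another vector lands in its region. This has probability at most $2m\cdot4R/N\le\alpha/100$, because $R\le801K/\alpha$.
- One of its coins fails. This has probability at most $k\varepsilon=\alpha/100$.

So the round fails to be good with probability at most $\alpha/200+2\cdot\alpha/20<\alpha/8$.

Now condition on steps 1 and 2 and on all the coins, and suppose that the round is good. None of this depends on the coordinates of the vectors. Write $s=s_{i^*}$ and $s'=s'_{j^*}$. Let $\psi$ be the permutation of the leaves of $T$ that exchanges corresponding leaves of these two copies of $U$.

At each site, the outputs of the two planted calls to $\mathit{Draw}$ are independent of everything else produced in steps 3(a) and 3(b). By Section 4.1, their distribution is unchanged when their leaf states are exchanged. Step 3(c) uses only their root states. The sites are independent, so the distribution of the whole alignment is invariant under $\psi$. This is invariant 2.

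By equivariance, the distribution of $\hat T$ is also invariant under $\psi$. The set $A(s)$ contains $s$ and is disjoint from $s'$, so $\psi$ maps it to $(A(s)\setminus s)\cup s'$. These two sets are therefore equally likely to be splits of $\hat T$. When the first is a split, $x_{i^*}$ scores. When the second is a split, $(i^*,j^*)$ is proposed, by Lemma 3. ∎

Lemma 5 assumes nothing about how $\mathcal A$ behaves on the planted alignment, which does not follow the model.

### 4.5 The full reduction

Reserve $O(\rho^{-2}\log n)$ coordinates for checking. A pair *passes* if its empirical correlation on these coordinates is at least $\rho/2$. By Hoeffding's inequality and a union bound, with probability $1-O(n^{-2})$ the planted pair passes and no other pair does.

**Algorithm 2** $\mathit{Detect}$

1. Run $r=\lceil192\,\alpha^{-1}\ln n\rceil$ rounds, on disjoint sets of coordinates.
2. If some proposed pair passes, return *planted*.
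3. If some $x_i$ scores in fewer than $3\alpha r/8$ rounds, return *planted*.
4. Otherwise, return *null*.

**Lemma 6.** *$\mathit{Detect}$ errs with probability $O(n^{-2})$, on both null and planted instances.*

*Proof.* For a fixed position of the planted pair, and also on a null instance, the rounds are independent and identically distributed.

On a null instance, Lemma 4 and Chernoff's bound show that a given $x_i$ triggers step 3 with probability at most $e^{-\alpha r/64}\le n^{-3}$. With probability $1-O(n^{-2})$, neither step 2 nor step 3 is triggered.

On a planted instance, suppose first that a round proposes $(i^*,j^*)$ with probability at least $\alpha/8$. Then some round proposes it, except with probability $e^{-\alpha r/8}$, and step 2 applies. Otherwise, Lemma 5 shows that $x_{i^*}$ scores with probability at most $\alpha/4$ in each round. It then triggers step 3, except with probability $e^{-\alpha r/48}$. ∎

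To find the pair, consider each binary digit of the index $i$ in turn. Replace every $x_i$ whose digit is 0 by a fresh uniform vector, and run $\mathit{Detect}$. The modified instance is planted if the digit of $i^*$ is 1, and null otherwise. These calls are not adaptive, so a union bound shows that they reveal $i^*$. We then find $j^*$ by checking all $m$ candidates.

### 4.6 Runtime analysis

The distributions $\nu$ and the conditional sampling in step 3 of $\mathit{Round}$ take $O(n)$ time per site, by the pruning algorithm [11]. A round, including the checks of its proposals, thus takes $O(t+nk+n\log n)$ time. We make $O(\log n)$ calls to $\mathit{Detect}$. We have proved the following.

**Theorem 2.** *Let $(\rho,\theta)$ be admissible, let $U$ be $\theta$-simulable, and assume (H1) and (H2). Then the light bulb problem with correlation $\rho$, size $m\le10^{-6}\alpha^2N/K$ and a suitable dimension $d=O(k\alpha^{-1}\log n)$ can be solved with probability $1-O(1/n)$ in time*
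$$O\bigl((t+nk+n\log n)\,\alpha^{-1}\log^2n\bigr).$$

**Corollary 1.** *Suppose the hypotheses of Theorem 2 hold for all large $n$ that are powers of two. Suppose that $k$, $K$ and $1/\alpha$ are $n^{o(1)}$, and that $t=O(n^{1+\gamma})$ with $\gamma\ge0$. Then $\lambda(\rho)\le1+\gamma$.*

*Proof.* Given $m$, take the least such $n$ with $m\le10^{-6}\alpha^2N/K$. Then $n=m^{1+o(1)}$. The dimension is $m^{o(1)}$ and the time is $m^{1+\gamma+o(1)}$. ∎

## 5 Consequences

In this section $k=n^{o(1)}$ and $\gamma\ge0$. The assumptions on the algorithm are needed only when $n$ is a large power of two.

### 5.1 Arbitrary trees

**Lemma 7.** *For every model and every $f>0$, a single edge of length $f$ is $\theta$-simulable for some $\theta<1$. For the Cavender-Farris model we can take $\theta=e^{-2f}$.*

*Proof.* For the Cavender-Farris model, take $b=1$ and let $F$ and $G$ be the identity.

In general, suppose there are $q$ states. Cut $[0,1)$ into intervals of lengths $\pi(x)$, and let $F(a)$ be the state whose interval contains $\mathit{Unif}(a)$. For $\theta$-correlated blocks $a$ and $c$ of length $b$,
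$$\Pr[F(a)\ne F(c)]\le b(1-\theta)/2+q2^{-b}.$$
Let $J$ be the transition matrix from $F(a)$ to $F(c)$. By choosing $b$ large and then $\theta$ close to 1, we can bring $J$ as close to the identity as we like.

All entries of $P_f$ are positive, so we can ensure that all entries of $J^{-1}P_f$ are positive. Its rows sum to 1. Let $G$ apply $F$ and then one step of $J^{-1}P_f$. The transition matrix from $F(a)$ to $G(c)$ is $P_f$. ∎

**Theorem 3.** *For every model and every $f>0$ there is $\rho<1$ with the following property. Let $(T_n)$ be any sequence of phylogenies, with all edges of length at least $f$, that can be generated in $O(n^{1+\gamma})$ time. If some $O(n^{1+\gamma})$-time algorithm has accuracy $n^{-o(1)}$ on $T_n$, then $\lambda(\rho)\le1+\gamma$.*

*For the Cavender-Farris model with $p=\frac12(1-e^{-2f})$ small, we can take $\rho=1-2p+O(p^2\log(1/p))$.*

*Proof.* Let $U$ be an edge of length $f$. Take $\theta$ from Lemma 7 and $\rho$ from Lemma 1(a). Obtain $S$ by shortening each pendant edge by $f$, so that all slots are regular. Let $\alpha$ be the lower bound on the accuracy, so that (H1) holds.

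A path of length at most $L$ from an internal vertex of $S$ to a slot has at most $L/f+1$ edges. So (H2) holds with $K=3\cdot2^{L/f}=(2k/\alpha)^{O(1)}=n^{o(1)}$. Apply Corollary 1. ∎

At this value of $\rho$, the hashing exponent $2/(1+\rho)$ is $1+p+o(p)$. If hashing is optimal for the light bulb problem at high correlation, then no tree with mutation probability $p$ on every edge allows a smaller exponent. For comparison, the exponents reported in [5] are $1.10$ at $p=0.01$ and $1.19$ at $p=0.02$. Under that assumption, the linear dependence on $p$ in their exponent is necessary.

### 5.2 Branch lengths near the phase transition

Exchanging single leaves gives hardness only at fairly large correlations. To reach small correlations we exchange whole subtrees, whose leaves say little about their root.

In this subsection the model is Cavender-Farris. Let $U_{h,g}$ be a complete binary tree of height $h$ with one extra edge above its root, where all edges have length $g$.

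**Lemma 8.** *For every $\theta\in(0,1)$ there are $h$ and $g_0<g^*$ such that $U_{h,g}$ is $\theta$-simulable for all $g\in[g_0,g^*]$.*

*Proof.* Let $b\ge3$ be odd, and let $\sigma=F(a)$ be the majority sign of $a$. Set $z=1$ if all signs of $c$ are $+1$, set $z=-1$ if all are $-1$, and set $z=0$ otherwise. Let $\phi=\mathbb E[\sigma\mid z=1]$. By the law of large numbers, we can fix $b$ so that $\phi\ge3/4$. With $\beta=2^{1-b}$, symmetry gives
$$\Pr[z\ne0\mid\sigma]=\beta,\qquad \mathbb E[z\mid\sigma]=\beta\phi\sigma .$$

Let $\mu$ be the distribution of the leaf states $\tau$ of $U_{h,g}$. Let $M(\tau)$ be the conditional expectation of its root state. Given root state $\sigma$, the leaves have distribution $\mu(\tau)(1+\sigma M(\tau))$.

Because of the top edge, $|M|\le e^{-2g}$, which is below $3/4$ when $g$ is near $g^*$. By Theorem 1, we can fix $h$ so that $\mathbb E|M|<\beta\phi$ at $g=g^*$. By continuity, both bounds hold on some interval $[g_0,g^*]$.

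We define $G$ in two stages. If $z\ne0$, output each $\tau$ with probability
$$\frac{\mu(\tau)\bigl(|M(\tau)|+zM(\tau)\bigr)}{\beta\phi}.$$
These numbers are nonnegative. Since $\mathbb EM=0$, they sum to $\mathbb E|M|/(\beta\phi)<1$. If nothing has been output, including when $z=0$, draw $\tau$ with probability proportional to $\mu(\tau)(1-|M(\tau)|/\phi)$.

Given $\sigma$, the first stage outputs $\tau$ with probability $\mu(\tau)(|M(\tau)|/\phi+\sigma M(\tau))$. The second stage is reached with probability $1-\mathbb E|M|/\phi$, so it outputs $\tau$ with probability $\mu(\tau)(1-|M(\tau)|/\phi)$. The sum is $\mu(\tau)(1+\sigma M(\tau))$, as required. ∎

The *balanced* phylogeny consists of two complete binary trees of equal height, with their roots joined by an edge.

**Theorem 4.** *For every $\rho\in(0,1)$ there are $g_0<g^*$ and $\epsilon_0>0$ such that the following holds for each $g\in[g_0,g^*]$. Consider the balanced phylogeny with all edges of length $g$. Suppose that some $O(n^{1+\gamma})$-time algorithm returns it exactly with probability $n^{-o(1)}$, or has accuracy at least $1-\epsilon_0$ on it. Then $\lambda(\rho)\le1+\gamma$.*

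*Proof.* Take $\theta$ from Lemma 1(b), and take $h$ and $g_0$ from Lemma 8. Cut off the $N=n/2^h$ copies of $U_{h,g}$ at the bottom of the tree, leaving slots on pendant edges of length zero. All slots are regular, and (H2) holds with $K=3\cdot2^{L/g}$.

Exact recovery with probability $\alpha$ implies (H1). Accuracy $1-\epsilon_0$, with $\epsilon_0=2^{-h-2}$, means that at most $N/4$ splits are missed in expectation. This implies (H1) with $\alpha=1/2$. In both cases, apply Corollary 1. ∎

For $g<g^*$ these trees can be reconstructed from $O(\log n)$ sites [17], so the obstacle is computational. In particular, suppose that one exponent below $3/2$ were attained for all $g<g^*$. Then the light bulb problem would have that exponent for every $\rho>0$, improving on $2\omega/3$ at the current bound on $\omega$.

### 5.3 Pure-birth trees

A *pure-birth phylogeny* starts with two lineages. While there are $j$ lineages, we wait an exponential time of rate $j$ and then split a uniformly chosen lineage. We stop at the end of the waiting time with $n$ lineages, without splitting, and suppress the root.

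The length of an edge is its duration times an independent uniform factor from a fixed interval $[\kappa_1,\kappa_2]$, where $\kappa_1>0$. This covers the random perturbation and the scaling used in the experiments of [5]. These trees have very short edges, so Theorem 3 does not apply directly.

**Theorem 5.** *For every model, every such interval and every constant $\alpha>0$, there is $\rho<1$ with the following property. If some $O(n^{1+\gamma})$-time algorithm has accuracy at least $\alpha$ on pure-birth phylogenies, then $\lambda(\rho)\le1+\gamma$.*

*Proof.* Let $U$ be an edge of length $f=\kappa_1\alpha/1000$, and choose $\theta$ and $\rho$ by Lemmas 7 and 1(a). Obtain $S$ by shortening by $f$ each pendant edge of length at least $f$. The other leaves become irregular slots, with a unit of length zero. Lemma 9 in the Appendix gives (H2) with $K=n^{o(1)}$. Apply Corollary 1. ∎

So, unless $\lambda(\rho)=1$ for some $\rho<1$, no algorithm running in $n^{1+o(1)}$ time has accuracy bounded away from zero on these trees. This includes QTree. The statement is asymptotic. Our bound on $K$ is a large polynomial in $k$, so it does not conflict with good results on tens of thousands of taxa.

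## 6 Conclusions and future work

The near-neighbour search in the algorithm of Brown and Truszkowski reflects a cost of the problem itself. Any algorithm that recovers a noticeable part of a phylogeny from short sequences can be turned, with little overhead, into an algorithm for finding a correlated pair. Knowing the shape of the tree does not help, and neither does restricting to balanced or pure-birth trees.

We have not proved a converse. A phylogeny contains many close pairs at once, and its distant sequences are weakly dependent. An algorithm for the light bulb problem need not tolerate either feature. It remains open whether the two problems have exactly the same exponent near the phase transition.

For short branches, a constant factor separates our conditional bound on $\gamma$ from the upper bound of [5]. It would also be useful to know whether hardness of the light bulb problem at one correlation implies hardness at all correlations below 1. Theorems 3 and 5 would then rest on a single value of $\rho$.

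## A The local geometry of pure-birth trees

**Lemma 9.** *In the setting of Theorem 5, there is $K=n^{o(1)}$ such that the following hold with probability $1-o(1)$. At most $\alpha n/200$ slots are irregular, and no internal vertex of $S$ has more than $K$ slots within distance $L$.*

*Proof.* Let $H_j$ be the time from the first moment with $j$ lineages to the end of the process. It is a sum of independent exponentials of rates $j,\dots,n$. Its mean is at least $\ln(n/j)$ and its variance is at most $1/(j-1)$. Suppose that $j\to\infty$ and that $\ln(n/j)$ is bounded away from zero. Chebyshev's inequality then gives
$$H_j\ge\tfrac12\ln(n/j)\quad\text{with probability }1-o(1).\tag{2}$$

First take $j=\lceil(1-\alpha/400)n\rceil$. The last $n-j$ splits create at most $\alpha n/200$ of the pendant edges. Every other pendant edge has duration at least $H_j$. By (2), this is at least $\alpha/1000$ for large $n$, so these edges have length at least $f$.

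Next, let $L'=(L+f)/\kappa_1$. Since $k=n^{o(1)}$, we have $L'=o(\log n)$. Suppose two slots are within distance $L$ of the same vertex. Their leaves are within distance $2(L+f)$ of each other, so their lineages split at most $L'$ before the end.

Take $j=\lfloor ne^{-2L'-1}\rfloor=n^{1-o(1)}$. By (2), $H_j>L'$ with probability $1-o(1)$. In that case, all the slots within distance $L$ of a given vertex descend from a single one of these $j$ lineages.

The numbers of descendants of the $j$ lineages evolve as a Pólya urn. They therefore form a uniformly random composition of $n$ into $j$ positive parts. A given part exceeds $K$ with probability at most $(1-\frac{j-1}{n-1})^K$. With
$$K=\left\lceil 2\,\frac{n-1}{j-1}\,\ln n\right\rceil=n^{o(1)},$$
a union bound shows that some part exceeds $K$ with probability at most $1/n$. ∎
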